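# Solving Lipschitz Controlled Diffusions with Held Actions and Consistent Markov Chains: The Error Exponent Is 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers how much is lost when a noisy, continuous control problem is replaced by a discrete model. The setting is a finite-horizon controlled diffusion on $\mathbb R^d$, possibly degenerate, with bounded data that are Lipschitz in the state and $\frac12$-Hölder in time. It is shown that holding each action for a time $\tau$ loses at most $O(\sqrt\tau)$. The exponent is optimal and improves on the known $1/4$.

An uncertainty set is then considered whose one-step laws have jumps of size $O(\delta)$ and approximately match the first two moments of the diffusion over a fixed time step $h\le\delta^2$. Every process with steps in this set, Markovian or not, has an optimal value within $O(\sqrt{\delta\log(1/\delta)})$ of the true one. For the explicit Kushner–Dupuis chain, this raises the known exponent from $1/5$ to the optimal $1/2$.

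Applications include one robust controller that is near-optimal for all such processes on a grid, and the exact worst-case orders of the value error in robust and certainty-equivalent models of a discretized sensor.

## 1 Introduction

Many of the Markov decision processes solved in practice are stand-ins for continuous systems. Time is cut into steps, the state is cut into cells, and transition probabilities are chosen to imitate the dynamics. The resulting model is wrong by construction, and one would like to know by how much.

[Bagnell *et al.*, 2001] proposed to treat this kind of error as model uncertainty. They showed that robust value iteration solves problems in which each state and action has its own convex set of next-state distributions. They also observed that its guarantee survives when the true process depends on its history. They applied it to a car with discretized sensors, adding *time-extended actions* that repeat one control for several periods. The approach certifies a lower bound on performance. It leaves open how close that bound is to the continuous optimum, and what repeating actions costs. Convergence of finite models has since been studied in discrete time, for example by [Saldi *et al.*, 2017] and [Gracia and Lahijanian, 2026].

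For controlled diffusions, the corresponding questions about rates have a long history. The first concerns held actions. [Krylov, 1999] proved that controls constant on intervals of length $\tau$ lose $O(\tau^{1/6})$, and [Jakobsen *et al.*, 2019] improved this to $O(\tau^{1/4})$. Their argument smooths a value function at a scale $\epsilon$, which costs $\epsilon$ and leaves a truncation error $\tau/\epsilon^3$. Balancing the two stops at $1/4$, although the standard examples lose only $\sqrt\tau$.

The second question concerns the Markov chain approximations of [Kushner and Dupuis, 2001], which converge when their steps have asymptotically the right means and covariances. [Krylov, 2000] obtained rates for variable coefficients. For a grid of spacing $\delta$, the best general bounds known to us are those of [Barles and Jakobsen, 2007]. On the Kushner–Dupuis chain they give $\delta^{1/2}$ on one side and $\delta^{1/5}$ on the other. The two-sided exponent $1/2$ is known for schemes with additional structure. For example, [Krylov, 2005] requires the noise to split along fixed directions, with weights whose square roots are Lipschitz. The Kushner–Dupuis weights need not have that property.

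We show that the exponent is $1/2$ in both problems. In the second, the transition probabilities may depend on the whole history, with no regularity and no condition on third moments.

The main idea removes the truncation error instead of estimating it. We smooth the distribution of a controlled trajectory, using a slightly different kernel for each action. The kernels are chosen so that a process that holds its actions reproduces the smoothed distribution *exactly*. Once actions are held, a central limit theorem applies within each holding period, and the fine details of the model cease to matter.

Several ingredients are borrowed. Smoothing distributions is a counterpart of Krylov's smoothing of value functions. Resampling an action given the position is in the spirit of [Gyöngy, 1986]. The central limit argument adapts that of [Zhai, 2018]. Couplings were used to obtain rates in control by [Dolinsky, 2012], and for uncontrolled equations by [Davie, 2014].

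## 2 Moment Uncertainty Sets

### 2.1 The Continuous Problem

Let the control set $\mathcal A$ be a compact metric space. The system and its reward are

$$dX_t=b(t,X_t,\alpha_t)\,dt+\sigma(t,X_t,\alpha_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^d,$$

$$J(\alpha)=E\Big[\int_0^T R(t,X_t,\alpha_t)\,dt+g(X_T)\Big].$$

For $z=(t,x)$ write $\|z\|=|t|^{1/2}+|x|$. For matrices, $|\cdot|$ is the operator norm. We assume throughout that $b,\sigma,R,g$ are continuous, bounded by $L$, and $L$-Lipschitz for $\|\cdot\|$, uniformly in the action. No ellipticity is assumed. The letters $C$ and $c$ denote positive constants that depend only on $d$, $L$ and $T$.

Put $A=\sigma\sigma^\top$ and $S=A^{1/2}$. The map $\sigma\mapsto(\sigma\sigma^\top)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm [Araki and Yamagami, 1981], so $S$ is $C$-Lipschitz in $z$.

Controls are progressively measurable with respect to $W$ and an independent random seed. Let $V=\sup_\alpha J(\alpha)$. Let $V_\tau$ be the supremum over controls that are constant on each *window* $[j\tau,(j+1)\tau)$. Conditioning on the seed shows that it changes neither value. We use the known fact that $V_\tau\to V$ as $\tau\to0$ [Krylov, 1999].

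**Theorem 1** *Under these assumptions, for every $0<\tau\le1$,*
$$0\le V-V_\tau\le C\sqrt\tau.$$

### 2.2 Consistent Sets

Fix $0<\delta\le1/3$ and a time step $0<h\le\delta^2$ that divides $T$.

**Definition 1** *The* moment uncertainty set *$\mathcal P(z,a)$ consists of the laws of random vectors $\xi$ that satisfy*
$$|\xi|\le L\delta\ \text{ almost surely},\qquad |E\xi-hb(z,a)|\le Lh\sqrt\delta,\qquad |E\xi\xi^\top-hA(z,a)|\le Lh\delta .$$

These sets are compact and convex. Positive semidefinite matrices satisfy $|M^{1/2}-N^{1/2}|\le|M-N|^{1/2}$, so every law in $\mathcal P(z,a)$ has
$$\big|(\operatorname{Cov}\xi/h)^{1/2}-S(z,a)\big|\le C\sqrt\delta. \tag{1}$$

**Definition 2** *A controlled process $P$, with states $Y_0=x_0,Y_h,\dots,Y_T$, is* $\delta$-consistent *if the conditional law of $Y_{t+h}-Y_t$ always belongs to $\mathcal P((t,Y_t),a_t)$. This law may be any Borel function of the states and actions so far. The value $V_P$ is the supremum, over randomized history-dependent controllers, of*
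$$E\Big[\sum_{t=0,h,\dots,T-h}hR(t,Y_t,a_t)+g(Y_T)\Big].$$

Both examples below are consistent after enlarging $L$.

**Example 1** *Suppose that $A$ is diagonally dominant and $h/\delta^2$ is small enough. The explicit Kushner–Dupuis chain makes the following moves, and otherwise stays in place.*

| Move | Probability |
|---|---|
| $\pm\delta e_i$ | $\frac h{2\delta^2}\big(A_{ii}-\sum_{l\ne i}\lvert A_{il}\rvert+2\delta b_i^\pm\big)$ |
| $\pm\delta(e_i+e_l)$, $i<l$ | $\frac h{2\delta^2}A_{il}^+$ each |
| $\pm\delta(e_i-e_l)$, $i<l$ | $\frac h{2\delta^2}A_{il}^-$ each |

*Its mean step is $hb$, and its second moment is $hA+h\delta\operatorname{diag}(|b_i|)$.*

**Example 2** *Let $h=\delta^2$ and $\xi=hb+\delta S\eta$. The noise $\eta$ is bounded by a fixed constant and has conditional mean zero and conditional covariance $I$. A disturber chooses its law after seeing the history and the current action.*

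**Theorem 2** *Under the assumptions of Section 2.1, every $\delta$-consistent process $P$ satisfies*
$$|V_P-V|\le C\sqrt{\delta\log(1/\delta)}.$$

Both theorems are proved in the next section. Section 4.3 shows that neither exponent can be increased.

## 3 Solving with Time-Extended Actions

In this section we append the accumulated reward to the state as one more coordinate. This preserves consistency, with a larger $L$. We may therefore take $R=0$, provided that we use only the Lipschitz property of $g$ and not its boundedness. The letter $d$ now denotes the enlarged dimension.

### 3.1 A Kernel That Can Be Deconvolved

Set $p=d+4$. The first lemma gives a density from which any small blur can be removed without losing positivity.

**Lemma 1** *There are a continuous probability density $\phi$ on $\mathbb R^{1+d}$ and a constant $c_*>0$ with the following properties. First,*
$$c(1+|z|)^{-p}\le\phi(z)\le C(1+|z|)^{-p}.$$
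*Second, for every probability measure $K$ with $\int|v|(1+|v|)^p\,K(dv)\le c_*$, there is a function $\psi_K$ such that*
$$K*\psi_K=\phi,\qquad \tfrac12\phi\le\psi_K\le\tfrac32\phi .$$
*This function is jointly measurable in $K$ and $z$. Its time marginal $\int\psi_K(t,x)\,dx$ depends on $K$ only through the time marginal of $K$.*

*Proof:* Take a Schwartz probability density with compactly supported Fourier transform. One is obtained by normalizing the squared modulus of a nonzero Schwartz function with such a transform. Let $\phi$ be its convolution with the probability density proportional to $(1+|z|)^{-p}$.

The inequality $1+|z|\le(1+|z-v|)(1+|v|)$ gives the stated bounds on $\phi$. It also gives
$$\phi(z-v)\le(1+|v|)^p\phi(z). \tag{2}$$

The transform of $\phi$ has compact support. Choose a real Schwartz function $\chi$ whose transform equals one there, so that $\chi*\phi=\phi$. Put $f=\chi-K*\chi$. By the mean value theorem,
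$$\int|f(z)|(1+|z|)^p\,dz\le C\int|v|(1+|v|)^p\,K(dv).$$
Choose $c_*$ so that the right side is at most $1/3$. Then (2) and induction give $|f^{*i}*\phi|\le3^{-i}\phi$. Hence
$$\psi_K=\sum_{i\ge0}f^{*i}*\phi$$
converges, and $|\psi_K-\phi|\le\phi/2$.

The series gives $f*\psi_K=\psi_K-\phi$. Since $\chi*\psi_K=\psi_K$, the definition of $f$ gives $f*\psi_K=\psi_K-K*\psi_K$. Thus $K*\psi_K=\phi$.

Measurability follows from the series. So does the last claim, because integrating out $x$ commutes with convolution. ■

### 3.2 Holding a Process

Fix $0<\tau\le1$, and let $n=\lfloor T/\tau\rfloor$.

**Definition 3** *A* source *is an adapted sequence $(X_k,\alpha_k)_{0\le k\le nm}$ with time step $h=\tau/m$ and $X_0=x_0$. Write $Z_k=(kh,X_k)$. Let $q_k$ be the conditional law of $X_{k+1}-X_k$ given the past, including $\alpha_k$. We require one of the following:*

- *(Euler source) $q_k=N(hb(Z_k,\alpha_k),hA(Z_k,\alpha_k))$ for every $k<nm$.*
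- *(Consistent source) $q_k\in\mathcal P(Z_k,\alpha_k)$ for every $k<nm$, where $h\le\delta^2$ and $\delta\log(1/\delta)\le\tau$.*

Extend a source to all $k\in\mathbb Z$ by keeping $X_k$ constant before $0$ and after $nm$. For $k<0$ and $k\ge nm$, let $q_k$ be the point mass at zero and let $\alpha_k$ be a fixed action.

The *label* of step $k$ is $\theta_k=(Z_k,\alpha_k,q_k)$. Labels with $k<0$ or $k\ge nm$ are called *idle*. We write $z(\theta)$, $a(\theta)$ and $q(\theta)$ for the components of a label.

Two moment bounds will be needed. Splitting the increments into conditional means and martingale differences gives
$$E|X_k-X_l|^2\le C|k-l|h. \tag{3}$$
Also, a sum of at most $m$ independent samples from any one $q_k$ has $L^{p+1}$ norm at most $C\sqrt\tau$. This is immediate for Gaussian laws. For a consistent source it follows from Rosenthal's inequality and $\delta\le\sqrt\tau$.

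The next lemma replaces a source by a process that changes its label only once per window.

**Lemma 2** *For every source there is a process $(U_j,\vartheta_j)_{0\le j\le n}$ of positions and labels with these properties.*

1. *Given the past, $U_{j+1}-U_j$ has law $q(\vartheta_j)^{*m}$. The label $\vartheta_{j+1}$ is then drawn from a law that depends only on $j$ and $U_{j+1}$.*
2. *$E\|(j\tau,U_j)-z(\vartheta_j)\|^2\le C\tau$ for every $j$, and $\sum_j\Pr(\vartheta_j\text{ is idle})\le C$.*
3. *$E|U_0-x_0|^2\le C\tau$ and $|Eg(U_n)-Eg(X_{nm})|\le C\sqrt\tau$.*

*Proof:* **The kernels.** For a label $\theta$, let $Q_\theta$ be the law of $(h,\xi)$ with $\xi\sim q(\theta)$. Put
$$K_\theta=\frac1m\sum_{i=0}^{m-1}Q_\theta^{*i}.$$
Let $\epsilon=\Lambda\sqrt\tau$ and $\phi_\epsilon(t,x)=\epsilon^{-d-2}\phi(t/\epsilon^2,x/\epsilon)$.

Rescale time by $\epsilon^{-2}$ and space by $\epsilon^{-1}$. By the moment bound above, every $K_\theta$ then satisfies the hypothesis of Lemma 1, provided that $\Lambda\ge1$ is a large enough constant. Scaling back gives functions $\psi_\theta$ with
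$$K_\theta*\psi_\theta=\phi_\epsilon,\qquad \tfrac12\phi_\epsilon\le\psi_\theta\le\tfrac32\phi_\epsilon .$$
Convolve the equality with $Q_\theta$ and subtract the equality itself. The sum defining $K_\theta$ telescopes, leaving
$$Q_\theta^{*m}*\psi_\theta-\psi_\theta=m\,(Q_\theta*\phi_\epsilon-\phi_\epsilon). \tag{4}$$

All the $K_\theta$ have the same time marginal, so $w(s)=h\int\psi_\theta(s,x)\,dx$ does not depend on $\theta$. The bounds on $\phi$ show that $w(s)$ is within constant factors of $(h/\epsilon^2)(1+|s|/\epsilon^2)^{-4}$. They also give
$$h\int\|(s,x)\|^2\psi_\theta(s,x)\,dx\le Ch\,(1+|s|/\epsilon^2)^{-2}. \tag{5}$$
Since $h\le\epsilon^2$, the number $w_*=\sum_{k\in\mathbb Z}w(kh)$ lies between $c$ and $C$.

**The marginals.** Define a law $M_j$ on positions and labels as follows.

- Run the source.
- Independently draw an index $\kappa$ with $\Pr(\kappa=k)=w(j\tau-kh)/w_*$.
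- Take the label $\theta_\kappa$, and draw a position $x$ with density proportional to $\psi_{\theta_\kappa}((j\tau,x)-Z_\kappa)$.

Under $M_j$, the position has density $\rho(j\tau,\cdot)$, where
$$\rho(z)=\frac h{w_*}\sum_{k\in\mathbb Z}E\,\psi_{\theta_k}(z-Z_k).$$
Now add to the position a conditionally independent sample from $q(\theta_\kappa)^{*m}$. With $z=((j+1)\tau,x)$, the new density at $x$ is
$$\frac h{w_*}\sum_kE\,(Q_{\theta_k}^{*m}*\psi_{\theta_k})(z-Z_k).$$
The conditional law of $Z_{k+1}-Z_k$ is $Q_{\theta_k}$. So by (4), the new density differs from $\rho(z)$ by
$$\frac\tau{w_*}\sum_{k\in\mathbb Z}E\big[\phi_\epsilon(z-Z_{k+1})-\phi_\epsilon(z-Z_k)\big]=0.$$
The sums converge absolutely because $\phi_\epsilon$ decays in time. Thus holding the label for one window produces exactly the position marginal of $M_{j+1}$.

Start with $(U_0,\vartheta_0)\sim M_0$. Move as in property 1, and draw $\vartheta_{j+1}$ from the conditional law of the label given the position $U_{j+1}$ under $M_{j+1}$. This conditional law exists because labels lie in a Polish space. By induction, $(U_j,\vartheta_j)\sim M_j$ for every $j$.

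**The estimates.** Summing (5) over $s\in h\mathbb Z$ gives the first part of property 2. The bound on $w$ shows that $\vartheta_j$ is idle with probability at most $C(1+j)^{-3}+C(1+n-j)^{-3}$, which gives the second part.

Since $\kappa$ is independent of the source, (3) gives
$$E|X_\kappa-X_{jm}|^2\le C\,E|\kappa h-j\tau|\le C\tau.$$
So $U_j$ can be coupled with $X_{jm}$ at mean squared distance at most $C\tau$. Taking $j=0$ and $j=n$ proves property 3. ■

### 3.3 The Displacement over One Window

Let $\mathcal W$ denote the quadratic Wasserstein distance. If two densities with finite second moments satisfy $\nu-\mu=\operatorname{div}F$, then
$$\mathcal W(\mu,\nu)\le2\Big(\int|F|^2/\mu\Big)^{1/2}. \tag{6}$$
This follows from the Benamou–Brenier formula along the path $(1-s)\mu+s\nu\ge(1-s)\mu$; see [Peyre, 2018].

**Lemma 3** *Let $\zeta_1,\dots,\zeta_m$ be martingale differences in $\mathbb R^d$ with $|\zeta_i|\le\beta$ and conditional covariances $hS_i^2$, where $S_i\succeq0$. Let $\bar S\succeq0$ be deterministic, with $h|\bar S|^2\le\beta^2$. Then*
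$$\mathcal W\Big(\sum_i\zeta_i,\ N(0,mh\bar S^2)\Big)\le C\beta\log\Big(2+\frac{mh|\bar S|^2}{\beta^2}\Big)+C\Big(h\sum_iE|S_i-\bar S|^2\Big)^{1/2}.$$

*Proof:* **Fixing the covariance.** Put $r_i=|S_i-\bar S|$. If $r_i=0$, let $\zeta_i'=\zeta_i$. Otherwise put $B_i=(S_i^2+r_i^2I)^{1/2}$ and
$$\zeta_i'=\bar SB_i^{-1}\big(\zeta_i+r_i\sqrt h\,\eta_i\big),$$
where $\eta_i$ is a fresh vector of independent random signs. The vector in parentheses has conditional covariance $hB_i^2$. Hence $\zeta_i'$ has conditional covariance $\Gamma=h\bar S^2$.

We have $|\bar S-B_i|\le2r_i$ and $|B_i^{-1}|\le1/r_i$, so $|\bar SB_i^{-1}|\le3$. Also $r_i\sqrt h\le2\beta$. It follows that $|\zeta_i'|\le\beta'$, where $\beta'=C\beta$. The conditional mean of $|\zeta_i'-\zeta_i|^2$ is at most $Ch(|\bar S-B_i|^2+r_i^2)\le Chr_i^2$.

The $\zeta_i'-\zeta_i$ are martingale differences. So replacing $\sum\zeta_i$ by $\sum\zeta_i'$ costs at most the last term in the lemma.

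**Replacing one step.** Let $\zeta$ be centered, with $|\zeta|\le\beta'$ and covariance $\Gamma$. Let $G\sim N(0,\Sigma)$ be independent of it, where $\Sigma\succeq16\beta'^2I$. We claim that
$$\mathcal W\big(G+\zeta,\ N(0,\Sigma+\Gamma)\big)\le C\beta'\operatorname{tr}(\Sigma^{-1}\Gamma). \tag{7}$$

Let $\gamma$ be the density of $G$, and let $\omega\sim N(0,\Gamma)$. The two densities in (7) are $\nu(x)=E\gamma(x-\zeta)$ and $\mu(x)=E\gamma(x-\omega)$. Their Taylor expansions agree through second order. Therefore $\nu-\mu=\operatorname{div}(F_\omega-F_\zeta)$, where
$$F_\zeta(x)=\tfrac12E\Big[\zeta\int_0^1(1-u)^2\,(\zeta\cdot\nabla)^2\gamma(x-u\zeta)\,du\Big],$$
and $F_\omega$ is defined in the same way.

For a vector $v$, put $\ell(v)^2=v^\top\Sigma^{-1}v$. With $\ell=\ell(v)$, $0\le u\le1$ and $N$ a standard normal variable, completing the square gives
$$\int\frac{\big((v\cdot\nabla)^2\gamma(x-uv)\big)^2}{\gamma(x)}\,dx=\ell^4e^{u^2\ell^2}E\big((N+u\ell)^2-1\big)^2\le C\ell^4e^{2\ell^2}.$$
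By Minkowski's inequality,
$$\Big(\int|F_\zeta|^2/\gamma\Big)^{1/2}\le C\,E\big[|\zeta|\,\ell(\zeta)^2e^{\ell(\zeta)^2}\big]\le C\beta'\operatorname{tr}(\Sigma^{-1}\Gamma),$$
because $\ell(\zeta)\le1/4$.

The same bound holds for $F_\omega$. To see this, apply Hölder's inequality with exponents $4,4,2$ and the usual comparison of Gaussian moments. The exponential factor is controlled because $\Gamma\preceq\Sigma/16$ gives $Ee^{2\ell(\omega)^2}\le C$. Finally $\mu\ge2^{-d/2}\gamma$, so (6) proves (7).

**Summing.** Put $\Sigma_i=16\beta'^2I+(m-i)\Gamma$. Let $H_i$ be $\zeta_1'+\dots+\zeta_i'$ plus an independent $N(0,\Sigma_i)$ vector. Applying (7) conditionally on the past gives
$$\mathcal W(H_{i-1},H_i)\le C\beta'\operatorname{tr}(\Sigma_i^{-1}\Gamma).$$
Each eigenvalue $\lambda\le\beta'^2$ of $\Gamma$ contributes
$$\sum_{l=0}^{m-1}\frac\lambda{16\beta'^2+l\lambda}\le1+\log\Big(1+\frac{m\lambda}{\beta'^2}\Big)$$
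to the sum of these traces. Moreover, $H_0$ is within $C\beta'$ of $N(0,m\Gamma)$, and $H_m$ is within $C\beta'$ of $\sum\zeta_i'$. The triangle inequality finishes the proof. ■

### 3.4 The Controller

A *target* $Y$ is either the diffusion, or a $\delta$-consistent process whose time step divides $\tau$ and for which $\delta\log(1/\delta)\le\tau$. Its time step need not equal that of the source.

The following controller makes a target follow the process of Lemma 2. It serves only to prove that a good controller exists; in practice one would be computed by dynamic programming.

**Algorithm 1** *Following a Source with Held Actions*

1. *Draw $(U_0,\vartheta_0)$ as in Lemma 2. Repeat steps 2–5 for $j=0,\dots,n-1$.*
2. *Let $\nu_j$ be the conditional law of the target's displacement over window $j$ under the constant action $a(\vartheta_j)$. Choose a $\mathcal W$-optimal coupling of $\nu_j$ with $q(\vartheta_j)^{*m}$.*
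3. *Apply $a(\vartheta_j)$ throughout the window, and observe the displacement.*
4. *Draw $U_{j+1}-U_j$ from the coupling, conditionally on that observation.*
5. *Draw $\vartheta_{j+1}$ as in Lemma 2.*

Optimal couplings can be selected measurably [Villani, 2009, Corollary 5.22]. Each action uses only past observations and the seed, so the controller is admissible. Given everything known at the start of window $j$, the increment in step 4 has law $q(\vartheta_j)^{*m}$. Hence $(U_j,\vartheta_j)$ has the law described in Lemma 2.

**Proposition 1** *For every source and every target, Algorithm 1 achieves*
$$|Eg(Y_{n\tau})-Eg(X_{nm})|\le C\sqrt\tau.$$

*Proof:* Condition on everything known at the start of window $j$. Put $D_j=Y_{j\tau}-U_j$ and
$$r_j=|D_j|+\|(j\tau,U_j)-z(\vartheta_j)\|+\mathbf 1\{\vartheta_j\text{ is idle}\}+\sqrt\tau .$$
Let $\bar b,\bar\sigma,\bar S$ be the coefficients at $((j\tau,Y_{j\tau}),a(\vartheta_j))$. We claim that both $\nu_j$ and $q(\vartheta_j)^{*m}$ satisfy
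$$|\text{mean}-\tau\bar b|\le C\tau r_j,\qquad \mathcal W\big(\text{centered law},\,N(0,\tau\bar S^2)\big)\le C\sqrt\tau\,r_j. \tag{8}$$

Consider $\nu_j$ first. Throughout the window, $E\|(t,Y_t)-(j\tau,Y_{j\tau})\|^2\le C\tau$.

- If the target is the diffusion, its drift integral is within $C\tau^{3/2}$ of $\tau\bar b$ in $L^2$. By the Itô isometry, its stochastic integral is within $C\tau$ of $\bar\sigma(W_{(j+1)\tau}-W_{j\tau})$ in $L^2$.
- If the target is consistent, the sum of its conditional mean steps is within $C\tau^{3/2}$ of $\tau\bar b$ in $L^2$, because $\delta\le\tau$. Apply Lemma 3 to the remaining martingale, with $\beta=C\delta$. The first term of the bound is at most $C\delta\log(1/\delta)\le C\tau$. By (1), the second is also at most $C\tau$.

In both cases (8) follows from $r_j\ge\sqrt\tau$.

Now consider $q(\vartheta_j)^{*m}$. If the label is idle, then $r_j\ge1$ and (8) follows from boundedness of the coefficients. Otherwise, $b$ and $S$ at $(z(\vartheta_j),a(\vartheta_j))$ are within $Cr_j$ of $\bar b$ and $\bar S$. For an Euler source the law is Gaussian, and (8) is immediate. For a consistent source, use Definition 1 for the mean, and apply (1) and Lemma 3 to $m$ independent centered samples. This proves the claim.

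By (8), the two means differ by at most $C\tau r_j$, and the squared distance between the two laws is at most $C\tau r_j^2$. Since $|D_j|\le r_j$,
$$E\big[|D_{j+1}|^2\mid\text{past}\big]\le|D_j|^2+C\tau r_j^2 .$$
Taking expectations and using Lemma 2 gives
$$E|D_{j+1}|^2\le(1+C\tau)E|D_j|^2+C\tau^2+C\tau\Pr(\vartheta_j\text{ is idle}).$$
We have $E|D_0|^2\le C\tau$ and $n\tau\le T$, and the idle probabilities sum to at most $C$. Therefore $E|D_n|^2\le C\tau$. Property 3 of Lemma 2 completes the proof. ■

*Proof of Theorem 1:* The time between $n\tau$ and $T$ changes the reward of any control by at most $C\sqrt\tau$, both in the diffusion and in a consistent process.

Let $h=\tau/m$, and take a control that is constant on intervals of length $h$ and earns at least $V_h-\sqrt\tau$. The Euler scheme driven by this control and the same Brownian motion is an Euler source. By the usual Gronwall estimate, it stays within $C\sqrt h$ of the diffusion in $L^2$. Since $V_h\to V$, for large $m$ this source satisfies
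$$Eg(X_{nm})\ge V-C\sqrt\tau. \tag{9}$$
Proposition 1, with the diffusion as target, gives $V_\tau\ge V-C\sqrt\tau$. The inequality $V_\tau\le V$ is immediate. ■

*Proof of Theorem 2:* Let $\tau$ be the smallest multiple of the time step of $P$ that is at least $\delta\log(1/\delta)$. Then $\tau\le2\delta\log(1/\delta)\le1$.

Apply Proposition 1 with the source in (9) and with $P$ as target. This gives $V_P\ge V-C\sqrt\tau$.

Conversely, $P$ under any controller is a consistent source. Apply Proposition 1 with that source and with the diffusion as target. Taking the supremum over controllers gives $V\ge V_P-C\sqrt\tau$. ■

## 4 Applications

We now return to the original state space and running reward.

### 4.1 Nearly Markovian Problems on a Grid

Suppose that $\mathcal A$ is finite. Let $\mathcal P_{\rm grid}(z,a)$ consist of the laws in $\mathcal P(z,a)$ that are supported on $\delta\mathbb Z^d$, and assume that these sets are nonempty. Only finitely many states are reachable from $x_0$. The finite-horizon form of the robust value iteration of [Bagnell *et al.*, 2001] starts from $v_T=g$ and sets
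$$v_t(x)=\max_{a}\ \min_{q\in\mathcal P_{\rm grid}((t,x),a)}\Big[hR(t,x,a)+E_{\xi\sim q}\,v_{t+h}(x+\xi)\Big].$$

**Corollary 1** *In this setting, $|v_0(x_0)-V|\le C\sqrt{\delta\log(1/\delta)}$. The maximizing actions define one deterministic Markov controller that is $C\sqrt{\delta\log(1/\delta)}$-optimal for every $\delta$-consistent process on the grid.*

*Proof:* The minimizing laws define a consistent process whose value is $v_0(x_0)$, so Theorem 2 gives the first claim. By backward induction, the controller earns at least $v_0(x_0)$ in every consistent process $P$ on the grid. Theorem 2, applied to $P$, gives the second claim. ■

The comparison here is with a controller that knows the process and may use its whole history. Two admissible one-step laws can have disjoint supports, so bounds based on variation or relative entropy would not give this conclusion.

### 4.2 Sensor Discretization

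Suppose that a sensor reports only the cell $[x]$ containing the state, in a grid of cubes of side $\Delta$. Actions are held for a time $\tau$, where $T=n\tau$. For a function $v$ on cells, define
$$\mathcal B_jv(x,a)=E\Big[\int_{j\tau}^{(j+1)\tau}R(t,X_t,a)\,dt+v([X_{(j+1)\tau}])\ \Big|\ X_{j\tau}=x\Big],$$
with the action $a$ held throughout.

We consider the two constructions that [Bagnell *et al.*, 2001] compared experimentally.

- The *robust model* sets $v_j(i)=\sup_a\inf_{x\in i}\mathcal B_jv_{j+1}(x,a)$, with $v_n(i)=\inf_{x\in i}g(x)$.
- The *certainty-equivalent model* replaces both infima by uniform averages over the cell.

Write $V^{\rm rob}$ and $V^{\rm ce}$ for the resulting values $v_0([x_0])$.

**Theorem 3** *Under the assumptions of Section 2.1, for $\Delta\le\tau\le1$,*
$$0\le V-V^{\rm rob}\le C\Big(\sqrt\tau+\frac\Delta\tau\Big),\qquad |V-V^{\rm ce}|\le C\Big(\sqrt\tau+\frac\Delta{\sqrt\tau}\Big).$$
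*The robust controller earns at least $V^{\rm rob}$ on the diffusion, up to an arbitrarily small loss if the suprema are not attained.*

*Proof:* **The robust model.** Let $v_j^*(x)$ be the optimal value from $(j\tau,x)$ with held actions and exact observations. Standard stability estimates make $v_j^*$ and its one-window backups $C$-Lipschitz in $x$, uniformly in $j$ and the action. Backward induction gives
$$v_j^*(x)-C\Delta(n-j+1)\le v_j([x])\le v_j^*(x).$$
Since $v_0^*(x_0)=V_\tau$, Theorem 1 gives the first bound. The performance guarantee also follows by backward induction, because the true state is among the points over which each infimum is taken.

**The certainty-equivalent model.** Represent cells by their centers $y_j$. Fix the action in window $j$, and let $\Phi(x)$ be the displacement over that window from the starting point $x$, with one Brownian motion driving all starting points. Then $y_{j+1}$ is the center of the cell containing
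$$y_j+u+\Phi(y_j+u),$$
where $u$ is independent and uniform on $[-\Delta/2,\Delta/2)^d$.

For each fixed $r\ge2$, the Burkholder and Gronwall inequalities give
$$E|\Phi(x)-\Phi(x')|^r\le C_r(\sqrt\tau\,|x-x'|)^r,\qquad |E\Phi(x)-E\Phi(x')|\le C\tau|x-x'|. \tag{10}$$
By Kolmogorov's continuity criterion, $B=\sup_{x\in[y_j]}|\Phi(x)-\Phi(y_j)|$ satisfies $EB^2\le C\tau\Delta^2$. Note that $B$ is independent of $u$.

For every fixed $x$, rounding $x+u$ to a cell center gives mean exactly $x$. Rounding is also monotone in each coordinate. Hence, given the Brownian path, each coordinate of the mean of $y_{j+1}$ is within $B$ of that of $y_j+\Phi(y_j)$. Therefore
$$y_{j+1}=y_j+\Phi(y_j)+\eta_j,\qquad |E\eta_j|\le C\sqrt\tau\,\Delta,\qquad E|\eta_j|^2\le C\Delta^2,$$
conditionally on the past.

Run the diffusion with the same actions and the same Brownian motion, and put $e_j=E|y_j-X_{j\tau}|^2$. The last display and (10) give
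$$e_{j+1}\le(1+C\tau)e_j+C\Delta^2.$$
So $e_j\le C\Delta^2/\tau$, and the two expected rewards differ by at most $C\Delta/\sqrt\tau$.

This holds for every rule that chooses actions from the Brownian path and the variables $u$ of earlier windows. The supremum over these rules is $V_\tau$ for the diffusion, where the variables $u$ are only a seed. It is $V^{\rm ce}$ for the model, which is Markovian in this filtration. Thus $|V^{\rm ce}-V_\tau|\le C\Delta/\sqrt\tau$, and Theorem 1 finishes the proof. ■

Taking $\tau$ of order $\Delta^{2/3}$ gives a robust guarantee within $O(\Delta^{1/3})$ of the optimum. Taking $\tau$ of order $\Delta$ gives a certainty-equivalent value within $O(\Delta^{1/2})$. The second statement concerns the value that the model predicts, not the reward that its controller earns on the diffusion.

### 4.3 Sharpness

The lower bounds are elementary. Examples like the first two are well known; see [Krylov, 1999] and [Dong and Krylov, 2005].

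**Proposition 2** *Let $d=T=1$, and let $L$ be a large enough absolute constant. In the worst case over problems that satisfy the assumptions, the bounds of Theorems 1 and 3 are attained up to constant factors. The bound of Theorem 2 is attained up to a factor $C\sqrt{\log(1/\delta)}$.*

*Proof:* In each example $x_0=0$ and $V=0$.

First let $X=W$, let $\mathcal A$ be the complex unit circle, and take $R(x,a)=-|e^{ix}-a|$ and $g=0$. For $\tau/2\le s\le\tau$ and independent standard normal variables $N,N'$,
$$E|e^{i(x+\sqrt sN)}-a|\ge\tfrac12E|e^{i\sqrt sN}-e^{i\sqrt sN'}|\ge c\sqrt\tau.$$
Every complete window therefore loses at least $c\tau^{3/2}$, whatever the starting point and action. So $V_\tau$, $V^{\rm rob}$ and $V^{\rm ce}$ are all at most $-c\sqrt\tau$.

For the remaining examples, take a constant drift $b$, with $\sigma=R=0$ and $g(x)=-\min(1,|x-b|)$.

With $b=1$, the chain of Example 1 moves by $\delta$ with probability $h/\delta$. Then $Y_T-1$ is centered, with variance at least $2\delta/3$ and fourth moment at most $C\delta^2$. The Paley–Zygmund inequality gives $V_P\le-c\sqrt\delta$.

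Finally take $b=\Delta/(2\tau)$, with a cell centered at zero. Each window moves the state by half a cell. In the robust model the disturber can keep the state in its first cell, so $V^{\rm rob}\le-\Delta/(2\tau)$. In the certainty-equivalent model the cell advances with probability $1/2$ in each window. The same moment argument gives $V^{\rm ce}\le-c\Delta/\sqrt\tau$. ■

## 5 Conclusions and Further Work

For finite-horizon diffusions with bounded Lipschitz data, both held actions and consistent discrete models have worst-case error exponent $1/2$. The two facts have a common cause. Holding actions costs little, and over a holding period a model with small steps shows little beyond its first two moments. This is also why a disturber who controls all the higher moments, with full knowledge of the history, cannot worsen the exponent.

We do not know whether the logarithm in Theorem 2 is necessary. It enters only through Lemma 3. The results do not cover infinite horizons, implicit time stepping, or exit and state-constrained problems. In particular, they do not cover the mountain-car problem itself, whose value function is discontinuous. Extending Lemma 2 to stopped processes would be a natural first step in that direction.

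## References

[Araki and Yamagami, 1981] H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Communications in Mathematical Physics*, 81, 1981.

[Bagnell *et al.*, 2001] J. A. Bagnell, A. Y. Ng, and J. G. Schneider. Solving uncertain Markov decision processes. Technical report, Robotics Institute, Carnegie Mellon University, 2001.

[Barles and Jakobsen, 2007] G. Barles and E. R. Jakobsen. Error bounds for monotone approximation schemes for parabolic Hamilton–Jacobi–Bellman equations. *Mathematics of Computation*, 76, 2007.

[Davie, 2014] A. M. Davie. KMT theory applied to approximations of SDE. In *Stochastic Analysis and Applications 2014*. Springer, 2014.

[Dolinsky, 2012] Y. Dolinsky. Numerical schemes for G-expectations. *Electronic Journal of Probability*, 17, 2012.

[Dong and Krylov, 2005] H. Dong and N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman equations with constant coefficients. *Algebra i Analiz*, 17, 2005.

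[Gracia and Lahijanian, 2026] I. Gracia and M. Lahijanian. On the optimality of uncertain MDP abstractions. arXiv:2604.13377, 2026.

[Gyöngy, 1986] I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probability Theory and Related Fields*, 71, 1986.

[Jakobsen *et al.*, 2019] E. R. Jakobsen, A. Picarelli, and C. Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. *Electronic Communications in Probability*, 24, 2019.

[Krylov, 1999] N. V. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electronic Journal of Probability*, 4, 1999.

[Krylov, 2000] N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probability Theory and Related Fields*, 117, 2000.

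[Krylov, 2005] N. V. Krylov. The rate of convergence of finite-difference approximations for Bellman equations with Lipschitz coefficients. *Applied Mathematics and Optimization*, 52, 2005.

[Kushner and Dupuis, 2001] H. J. Kushner and P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time*. Springer, second edition, 2001.

[Peyre, 2018] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: Control, Optimisation and Calculus of Variations*, 24, 2018.

[Saldi *et al.*, 2017] N. Saldi, S. Yüksel, and T. Linder. On the asymptotic optimality of finite approximations to Markov decision processes with Borel spaces. *Mathematics of Operations Research*, 42, 2017.

[Villani, 2009] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[Zhai, 2018] A. Zhai. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 170, 2018.
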